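\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\Large\bf Generic Identifiability of Analytic Running Costs in\\ Inverse Stochastic Control with Finitely Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which costs have zero suboptimality gap when the observed agent chooses optimally among finitely many actions. In a finite Markov decision process, such costs typically fill a cone with nonempty interior. We show that diffusions behave differently. Take any autonomous real-analytic controlled diffusion on a torus of dimension $d\ge2$, with uncontrolled nondegenerate noise and pairwise distinct drifts. For a Baire-generic analytic running cost and every sufficiently long finite horizon, one optimal flow determines the running cost among all time-independent analytic ones. The identification holds on the actions used in the long run, up to a real factor, an additive constant and potential shaping. It requires no entropy regularization, no parametric model, no second environment and no knowledge of the terminal cost.
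\end{abstract}

\section{Introduction}\label{sec:1}

Since Kalman \cite{kal}, inverse optimal control has asked what optimal behavior reveals about the cost behind it. Nakano \cite{nak:a} formulates this question for controlled diffusions as the minimization of a suboptimality gap. He proves that a minimizer exists over compact classes of costs, and relates the inverse problem to a generalized Schr\"odinger problem. Uniqueness of the cost is left open there, and is not settled by the path-dependent sequel \cite{nak:c}. We study uniqueness for an agent who optimizes exactly over a finite set of actions.

Known identifiability results draw on three sources of information. One is a continuous action, whose first-order condition reveals derivatives of the value function, as for quadratic control costs \cite{nak:2023,nak:b,yu-ni}. Another is randomization. With entropy regularization or taste shocks, choice probabilities reveal differences of action values \cite{mag-the,cao,kim}. The last is observation of the agent in several environments \cite{ami-sin,cao,rol}. A deterministic choice among finitely many actions offers none of these. On a finite state space it imposes only finitely many linear inequalities on the cost, which is the degeneracy described by Ng and Russell \cite{ng-rus}. A related contrast between discrete and continuous data appears in inverse optimal transport \cite{pey}. For the forward problem with finitely many actions in dimension one, see \cite{miao}.

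Let $U$ be a finite set, and consider on $\T=\R^d/\mathbb{Z}^d$ the problem
\begin{equation}\label{eq:forward}
 J^*(f,g)=\inf_u\mathbb{E}\Big[\int_0^Tf(X_t,u_t)dt+g(X_T)\Big],\qquad dX_t=b(X_t,u_t)dt+\sigma(X_t)dB_t .
\end{equation}
The infimum is over adapted $U$-valued controls, and the initial law is arbitrary. Let $\mu_t$ be the law of $(X_t,u_t)$ under an optimal control, and let $\tilde\mu_t$ be its state marginal. The gap of \cite{nak:a} at a candidate $(f',g')$ is
\[
 V(f',g')=\int_0^T\langle f',\mu_t\rangle dt+\langle g',\tilde\mu_T\rangle-J^*(f',g')\ \ge0 .
\]
Write $\cL^i$ for the generator under the constant action $i$. By It\^o's formula, $V$ vanishes at
\begin{equation}\label{eq:shaping}
 f'(\cdot,i)=c\,f(\cdot,i)+k-\cL^i\phi,
\end{equation}
with $g'=cg+\phi$, whenever $c\ge0$, $k\in\R$ and $\phi$ is smooth. The last term is the potential shaping of Ng, Harada and Russell \cite{nhr}.

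Our main result, Theorem~\ref{thm:main}, is a converse. It applies to \emph{every} analytic system in dimension $d\ge2$ with nondegenerate $\sigma$ and pairwise distinct drifts, and to every continuous $g$. For generic analytic $f$ and every large $T$, each zero $(f',g')$ of $V$ with $f'$ analytic satisfies \eqref{eq:shaping} for some real $c$. The identity holds at all states and for all actions used in the long run. Two actions are enough, and no controllability is assumed. We prove $c\ge0$ when at least $d+2$ actions are used. We do not identify the terminal cost, and we give no stability estimate.

The information lies in the motion of the surfaces on which the agent switches action. These surfaces are analytic in the time to go once it is large. Hence a cost that explains them for a short time satisfies the same indifference relations for all longer horizons. The surfaces approach a stationary position at an exponential rate, given by an eigenvalue $\lambda$ of the closed-loop generator. A discrepancy between two costs that vanishes to order $n$ on the limiting surface then forces $n\lambda$ to be an eigenvalue too. The case $n=1$ produces the factor $c$, and generically no other case occurs. To prove this last fact for fixed dynamics, we deform the switching surfaces until they imitate a perturbation of the drift.

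Several ideas are borrowed. Analyticity is obtained from a hodograph transformation, as in Kinderlehrer, Nirenberg and Spruck \cite{kns}, and from Angenent's parameter trick \cite{ang}. The interplay of smoothness and nonresonance is familiar from invariant manifold theory \cite{cfl}. The genericity proof follows the tradition of Uhlenbeck \cite{uhl}, and continues spectral identities along large deformations as Privat and Sigalotti do \cite{pri-sig}.

Section~\ref{sec:2} states the results. Section~\ref{sec:3} proves the analyticity statements, Section~\ref{sec:4} proves identifiability under a spectral criterion, and Section~\ref{sec:5} shows that the criterion is generic.

\section{Identifiability}\label{sec:2}

Actions appear as subscripts, so that $b_i=b(\cdot,i)$. A double subscript denotes a difference, as in $b_{ij}=b_i-b_j$. The matrix $\sigma$ is square, $a=\frac12\sigma\sigma^{\mathsf T}$, and $\cL^i=a:D^2+b_i\cdot\nabla$. Analytic means real analytic. We fix $q>2d+2$ and write $\|\cdot\|$ for the norm of $L^q=L^q(\T)$. The positive constants $K$ and $\varepsilon$ may change from line to line. Our assumptions are the following.
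\begin{enumerate}
\item[(A1)] $U$ is finite, $\sigma$ and the $b_i$ are analytic on $\T$, and $a$ is positive definite.
\item[(A2)] $d\ge2$, and $b_i\not\equiv b_j$ for $i\ne j$.
\end{enumerate}
Let $\cA_r$ be the separable Banach algebra of real functions with $\sum_{n\in\mathbb{Z}^d}|\hat h(n)|e^{r|n|}<\infty$. Fix any $r>0$ for which the entries of $a$ and of the $b_i$ belong to $\cA_r$.

We recall some standard facts; see \cite{kry,lsu,abg}, and \cite{ver} for strong solutions under a measurable feedback. Put $Q_i(x,p)=b_i(x)\cdot p+f_i(x)$. For continuous $(f,g)$, the value $v(\tau,x)$ with time to go $\tau$ solves
\[
 \partial_\tau v=a:D^2v+\min_iQ_i(x,\nabla v),\qquad v(0,\cdot)=g,
\]
and is locally in $W^{1,2}_q$ for $\tau>0$. So is $\nabla v$ when $f\in C^1$. For the flow $\mu$ of any control, $\tilde\mu_t$ has full support when $t>0$, and
\begin{equation}\label{eq:verif}
 V(f,g)=\int_0^T\!\!\int\big(Q_i-\min_jQ_j\big)\big(x,\nabla v(T-t,x)\big)\,\mu_t(dx\,di)\,dt .
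\end{equation}
Let $I(\tau,x)$ be the set of minimizers of $Q_i(x,\nabla v(\tau,x))$, and let $u(\tau,x)$ be a measurable selection from it.

For a bounded measurable drift $\beta$, Harnack's inequality makes the oscillation of solutions of $\partial_\tau\omega=a:D^2\omega+\beta\cdot\nabla\omega$ decay exponentially. With a bounded source term, $\nabla\omega$ stays bounded as $\tau\to\infty$. The equation $a:D^2\omega+\beta\cdot\nabla\omega+h=k$ has a unique solution $(\omega,k)$ with $\int\omega=0$, and
\begin{equation}\label{eq:poisson}
 \|\omega\|_{W^{2,q}}+|k|\le K\|h\| .
\end{equation}
The constants depend on $\beta$ only through its bound.

The ergodic equation $a:D^2\bar v+\min_iQ_i(x,\nabla\bar v)=\kappa$ has a unique solution with $\int\bar v=0$. Let $f\in C^1$. Then $\bar v\in W^{3,q}$ for every finite $q$, and $\bar v\in C^2$ depends continuously on $f$. The function $v-\bar v-\kappa\tau$ solves a linear equation of the type above. Hence, uniformly for bounded $g$,
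\begin{equation}\label{eq:turnpike}
 \|\nabla v(\tau)-\nabla\bar v\|_\infty\le Ke^{-\varepsilon\tau}\quad(\tau\ge1),\qquad \nabla v(\tau)\to\nabla\bar v\ \text{ in }C^1 .
\end{equation}
Put $\bar Q_i=Q_i(\cdot,\nabla\bar v)$, with set of minimizers $\bar I(x)$ and selection $\bar u(x)$. The set of actions \emph{used in the long run} is $U_f=\bigcup_x\bar I(x)$. The map
\begin{equation}\label{eq:homeo}
 f\mapsto\bar Q\quad\text{is a homeomorphism of }C^1(\T)^U .
\end{equation}
Indeed, to invert it one solves $a:D^2\bar v+\min_i\bar Q_i=\kappa$ and sets $f_i=\bar Q_i-b_i\cdot\nabla\bar v$. In particular, $U_f=U$ on a nonempty open subset of $\cA_r^U$.

\begin{thm}\label{thm:main}
Assume $(A1)$ and $(A2)$, and let $g\in C(\T)$. For every $f$ in a residual subset of $\cA_r^U$ there is $T_0<\infty$ with the following property. Let $T>T_0$, and let $\mu$ be an optimal flow for \eqref{eq:forward}, with any initial law. If $f'$ is analytic, $g'$ is continuous and $V(f',g')=0$, then there are $c,k\in\R$ and an analytic $\phi$ such that
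\begin{equation}\label{eq:concl}
 f'_i=cf_i+k-\cL^i\phi\quad\text{on }\T,\qquad i\in U_f .
\end{equation}
If $|U_f|\ge d+2$, then $c\ge0$.
\end{thm}

The remaining ambiguity can be removed when the price of the actions is known and only a state cost is latent.

\begin{cor}
The residual set in Theorem~\ref{thm:main} can be chosen so that the following also holds. Suppose that the vectors $b_{ij}(x)$, $i,j\in U_f$, span $\R^d$ at some point. If $f'_i=f_i+h$ for all $i$, then $h$ is constant.
\end{cor}
\begin{proof}
For $i\ne j$, let $\nu_{ij}$ be an invariant probability measure for the flow of $b_{ij}$. Impose the open and dense conditions $\langle f_{ij},\nu_{ij}\rangle\ne0$. By \eqref{eq:concl}, $b_{ij}\cdot\nabla\phi=(c-1)f_{ij}$ for $i,j\in U_f$. Integration against $\nu_{ij}$ gives $c=1$. Then $\nabla\phi$ vanishes on an open set, so $\phi$ is constant and $h=k$.
\end{proof}

\begin{ex}
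Analyticity alone does not give identifiability. Take $dX_t=u_te_1dt+dB_t$, $U=\{-1,1\}$, $g=0$ and $f_i=F(x_1)$, where $F$ is analytic, even, and satisfies $F'>0$ on $(0,\frac12)$. By symmetry and the maximum principle, $\partial_1v>0$ for $0<x_1<\frac12$. So the policy of moving toward $x_1=0$ is optimal for all such $F$ and all horizons. Two of these costs satisfy \eqref{eq:concl} only if they are affinely related, because \eqref{eq:concl} forces $\partial_1\phi=0$.
\end{ex}

We now give the criterion behind Theorem~\ref{thm:main}. Call $f\in C^1$ \emph{regular} if, at every $x$, the vectors $\nabla\bar Q_i(x)$, $i\in\bar I(x)$, are affinely independent. Put $\Gamma=\{|\bar I|\ge2\}$ and $\Sigma=\{|\bar I|\ge3\}$. For regular $f$, the differences of the minimal $\bar Q_i$ form a submersion near each point. Therefore $\Gamma\setminus\Sigma$ is a $C^1$ hypersurface with finitely many components, which we call \emph{sheets}. The set $\Sigma$ lies in finitely many submanifolds of codimension two, so $\T\setminus\Sigma$ is connected. Regularity is open in $C^1$. Under small perturbations $U_f$ does not change and the sheets vary continuously. Whenever a sheet is under discussion, $i$ and $j$ denote the two actions that it separates.

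Let $L=a:D^2+b_{\bar u}\cdot\nabla$ act on complex $L^q$, with domain $W^{2,q}$. Some modes of $L$ may have no influence on the choice of action. To remove them, fix $l\in U_f$ and put
\[
 \cN=\{\omega\in L^q:\ b_{ij}\cdot\nabla e^{\tau\cL^l}\omega=0\ \text{ for all }\tau>0\text{ and }i,j\in U_f\}.
\]
This closed subspace contains the constants and is annihilated by every $b_{ij}\cdot\nabla$ with $i,j\in U_f$. On $\cN$, all operators $\cL^l+\sum\theta_{ij}b_{ij}\cdot\nabla$ with bounded $\theta_{ij}$ generate the same semigroup. So $L$ induces an operator $\hat L$ on $L^q/\cN$. It has compact resolvent, and its eigenvalues have negative real parts. Its root spaces are those of $L$ modulo their intersections with $\cN$. These intersections consist of root vectors of $\cL^l$, which are analytic. We represent an eigenfunction of $\hat L$ by a root vector $\varphi$ of $L$, so that $(L-\lambda)\varphi$ is an analytic element of $\cN$. We also write $\|\cdot\|$ for the norm of $L^q/\cN$, and we put $[\omega]=\inf\{\|\omega-\omega'\|_{C^1}:\omega'\in\cN\cap C^1\}$.

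\begin{enumerate}
\item[(B1)] $f$ is analytic and regular, and $|U_f|\ge2$.
\item[(B2)] The eigenvalues of $\hat L$ are algebraically simple. If $\lambda$ is an eigenvalue and $n\ge2$ is an integer, then $n\lambda$ is not an eigenvalue.
\item[(B3)] For no eigenfunction $\varphi$ of $\hat L$ does $b_{ij}\cdot\nabla\varphi$ vanish identically on a sheet.
\item[(B4)] $[v(\tau)-\bar v]$ does not decay faster than every exponential.
\end{enumerate}

\begin{thm}\label{thm:crit}
Assume $(A1)$ and $(B1)$--$(B4)$, with any $d\ge1$. Then $(f,g)$ has the property stated in Theorem~\ref{thm:main}.
\end{thm}

\begin{thm}\label{thm:gen}
Assume $(A1)$ and $(A2)$, and let $g\in C(\T)$. For every $f$ in a residual subset of $\cA_r^U$, either $|U_f|=1$ or $(B1)$--$(B4)$ hold.
\end{thm}

These two results imply Theorem~\ref{thm:main}. Indeed, when $|U_f|=1$, the identity \eqref{eq:concl} with $c=0$ is a Poisson equation, and it always has an analytic solution.

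\begin{rem}
The proof uses the observed policy only on an arbitrarily short time interval at distance more than $T_0$ from the deadline. Analyticity of $f'$ cannot be weakened to smoothness, because one may raise the cost of an action on an open set where it is never taken.
\end{rem}

\section{Analyticity of the switching surfaces}\label{sec:3}

In this section (A1) and (B1) hold. To treat perturbations of the cost at the same time, let $f^s=f+s\dot f$ with $\dot f$ analytic, and write $Q_i(x,p,s)$ for the corresponding functions. We first construct coordinates in which the optimal action is frozen.

\begin{prop}\label{prop:chart}
There is a smooth map $\Xi=(\Xi^x,\Xi^p)$ from a neighborhood of $\T\times\{(0,0)\}$ in $\T\times\R^d\times\R$ to $\T\times\R^d$, holomorphic in the last two variables $(e,s)$ on a fixed complex neighborhood, with the following properties.
\begin{enumerate}
\item[(a)] The set $I_0(y)$ of minimizers of $Q_i(\Xi(y,e,s),s)$ does not depend on $(e,s)$.
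\item[(b)] For $s$ small and $p$ close to $\nabla\bar v$ in $C^1$, the graph of $p$ is parametrized by $(X,P)(y)=\Xi(y,E(y),s)$, where $E\in C^1$ depends continuously on $(p,s)$. The map $X$ is a diffeomorphism, and $\mathcal{J}=\partial_e\Xi^p-Dp(X)\,\partial_e\Xi^x$ is invertible.
\end{enumerate}
\end{prop}
\begin{proof}
Fix $x_m\in\T$ and put $z_m=(x_m,\nabla\bar v(x_m),0)$. By regularity, every vector $(0,e,s)$ can be corrected by a vector $(\xi,D^2\bar v(x_m)\xi,0)$ so that the sum is annihilated by $dQ_{ij}(z)$ for all $i,j\in\bar I(x_m)$. This is possible for $z$ in a neighborhood $O_m$ of $z_m$. Choosing $\xi$ of least norm defines a vector field $Y_m(z)(e,s)$, analytic in $z$ and linear in $(e,s)$. Shrink $O_m$ so that two things hold on it. All minimizers of $Q_i$ lie in $\bar I(x_m)$, and the matrix of $e\mapsto(Y_m^p-D^2\bar v(x)Y_m^x)(e,0)$ is within $\frac12$ of the identity.

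Cover the graph of $\nabla\bar v$ by finitely many $O_m$, and take a subordinate partition of unity $\chi_m(y)$ on $\T$. Let $p_0$ be a trigonometric polynomial close to $\nabla\bar v$ in $C^1$. Define $(\Xi(y,e,s),s)$ as the time-one image of $(y,p_0(y),0)$ under the vector field
\[
 z\mapsto\sum_m\chi_m(y)Y_m(z)(e,s).
\]
Since $y$ is frozen in the cutoffs, $\Xi$ is holomorphic in $(e,s)$. For small $(e,s)$ the trajectory stays in each $O_m$ with $\chi_m(y)>0$. So its minimizers lie in the intersection of the corresponding sets $\bar I(x_m)$. For $i,j$ in this intersection, $Q_{ij}$ is constant along the trajectory. This proves (a).

If $p_0$ were $\nabla\bar v$, then $\mathcal{J}$ would be within $\frac12$ of the identity at $(e,s)=0$. So $\Xi(\cdot,\cdot,0)$ would be a $C^1$ tubular neighborhood of the graph of $\nabla\bar v$. This property is stable under $C^1$ perturbations of $p_0$, and (b) follows.
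\end{proof}

Fix $T_0$ so large that for $\tau\ge T_0$ part (b) applies to $p=\nabla v(\tau)$, the sets $I(\tau,x)$ lie in $U_f$, and the affine independence in the definition of regularity holds for $Q_i(\cdot,\nabla v(\tau))$. This is possible by \eqref{eq:turnpike}. Then $E$ and $X$ are locally in $W^{1,2}_q$, and
\begin{equation}\label{eq:frozen}
 I(\tau,X(\tau,y))=I_0(y),\qquad\tau\ge T_0 .
\end{equation}
Put $G=(DX)^{-1}a(X)(DX)^{-\mathsf T}$ and $\mathcal{P}=\partial_\tau-G:D_y^2$. The chain rule gives
\begin{equation}\label{eq:chain}
 \mathcal{P}(\omega\circ X)=(\partial_\tau\omega-a:D^2\omega)\circ X+(\nabla\omega\circ X)\cdot\mathcal{P}X .
\end{equation}
Apply it to the components of $p=\nabla v$, which satisfy
\[
 \partial_\tau p_l-a:D^2p_l=\partial_la:Dp+\partial_{x_l}Q_u(x,p)+b_u\cdot\partial_lp\quad\text{a.e.}
\]
Note that $Dp\circ X=DP(DX)^{-1}$, and that $\mathcal{P}(X,P)$ equals $\partial_e\Xi\,\mathcal{P}E$ plus a function of $(y,E,DE)$. After multiplication by $\mathcal{J}^{-1}$ we obtain
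\begin{equation}\label{eq:system}
 \partial_\tau E=G(y,E,DE):D^2E+F_{u_0(y)}(y,E,DE),\qquad u_0(y)\in I_0(y).
\end{equation}
The functions $G$ and $F_i$ are smooth in $y$, and analytic in the other variables and in $s$, uniformly in $y$. The only discontinuity is now at a fixed location.

\begin{prop}\label{prop:time}
Let $h$ be analytic, let $\tau_1\ge T_0$, and let $w\in W^{1,2}_{q,\mathrm{loc}}([\tau_1,\infty)\times\T)$ solve
\begin{equation}\label{eq:eval}
 \partial_\tau w=\cL^{u(\tau,x)}w+h_{u(\tau,x)} .
\end{equation}
Then $X(\tau,y)$ and $\nabla w(\tau,X(\tau,y))$ are analytic in $\tau>\tau_1$ for every $y$.
\end{prop}
\begin{proof}
By \eqref{eq:system}, $\mathcal{P}X$ is a function of $(y,E,DE)$. By \eqref{eq:chain}, the pair $H=(E,w\circ X)$ therefore solves a system $\partial_\tau H=\mathcal{F}(H)$ of the form \eqref{eq:system}. Fix $\ell>0$. For $\rho$ near $1$, the function $H_\rho(t)=H(\tau_1+\rho t)$, $0\le t\le\ell$, depends continuously on $\rho$ in $W^{1,2}_q$. It is a zero of
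\[
 (\rho,\tilde H)\mapsto\big(\partial_t\tilde H-\rho\mathcal{F}(\tilde H),\ \tilde H(0)-H(\tau_1)\big)\in L^q((0,\ell)\times\T)\times W^{2-2/q,q}.
\]
This map is analytic, because $W^{1,2}_q$ embeds in $C([0,\ell];C^1)$. Its derivative in $\tilde H$ is a parabolic system with continuous scalar principal part and lower order coefficients in $L^q$. It is an isomorphism by the linear $L^q$ theory \cite[Chapter IV]{lsu}. The analytic implicit function theorem shows that $\rho\mapsto H_\rho$ is analytic. Hence so is $\rho\mapsto H(\tau_1+\rho\ell)\in C^1$.
\end{proof}

\begin{prop}\label{prop:space}
Let $\omega\in W^{2,q}$ solve $(L-\lambda)\omega+h_{\bar u}=0$, where $\lambda\in\mathbb{C}$ and the $h_i$ are analytic.
\begin{enumerate}
\item[(a)] The sheets are analytic, and $\omega$ extends analytically across each sheet from either side.
\item[(b)] Suppose that every sheet has a point near which $b_{ij}\cdot\nabla\omega+h_{ij}\equiv0$ in $\T$. Then $\omega$ is analytic, and $(\cL^i-\lambda)\omega+h_i=0$ on $\T$ for all $i\in U_f$.
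\item[(c)] If $\varphi$ is an eigenfunction of $\hat L$, then there is a sheet near no point of which $b_{ij}\cdot\nabla\varphi\equiv0$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) In Proposition~\ref{prop:chart}, choose the partition of unity constant near a given point of a sheet. Then $\Xi$, $G$ and the $F_i$ are also analytic in $y$ there. The reference surface $\{Q_{ij}(y,p_0(y))=0\}$ is analytic. The pair $(E,\omega\circ X)$ associated with $p=\nabla\bar v$ solves a stationary system of the form \eqref{eq:system}, and is $C^1$ across this surface.

Flatten the surface and reflect one side onto the other. We obtain an analytic elliptic system on a half ball, whose boundary conditions express the continuity of values and normal derivatives. They are complementing, since with frozen coefficients they describe one scalar elliptic equation in the whole space for each component. The Schauder theory makes the solution $C^{2,\alpha}$ up to the boundary. A $C^{2,\alpha}$ solution of an analytic elliptic system with analytic complementing boundary conditions is analytic up to the boundary \cite[Section 6.8]{mor}. Since $DX$ is invertible, (a) follows.

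(b) The function $b_{ij}\cdot\nabla\omega+h_{ij}$ is analytic off $\Gamma$. So it vanishes on both components of $\T\setminus\Gamma$ adjacent to the sheet. Near the sheet, $\omega$ therefore solves a single equation with analytic coefficients. Thus $\omega$ is analytic on the connected set $\T\setminus\Sigma$. For $i\in U_f$, the equation $(\cL^i-\lambda)\omega+h_i=0$ holds on an open set, hence almost everywhere. Elliptic regularity completes the proof.

(c) Otherwise (b) gives $b_{ij}\cdot\nabla\varphi\equiv0$ for all $i,j\in U_f$, and $(\cL^l-\lambda)\varphi\in\cN$. Then $e^{\tau\cL^l}\varphi\in e^{\lambda\tau}\varphi+\cN$. Hence $\varphi\in\cN$, a contradiction.
\end{proof}

\begin{prop}\label{prop:param}
Let $X^s$ be the diffeomorphism associated with the ergodic solution for $f^s$. Then $s\mapsto X^s\in W^{2,q}$ is analytic near $0$. The closed-loop generators, pulled back by $X^s$, form an analytic family of operators $W^{2,q}\to L^q$.
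\end{prop}
\begin{proof}
The function $E^s$ satisfies three conditions, each an equation analytic in $(s,E)\in\R\times W^{2,q}$:
\begin{enumerate}
\item[(1)] the stationary form of \eqref{eq:system};
\item[(2)] the form $P\cdot dX$ is exact;
\item[(3)] the function $a(X):DP(DX)^{-1}+Q_{u_0}(X,P,s)$ is constant.
\end{enumerate}
It depends continuously on $s$ in $C^1$, and hence in $W^{2,q}$ by (1).

We claim that the joint linearization in $E$ at $s=0$ is injective. Let $\delta E$ be in its kernel, and regard the induced $\delta X$ and $\delta P$ as functions of $x$. Put $\xi=\delta P-D^2\bar v\,\delta X=\mathcal{J}\delta E\in W^{1,q}$. The variation of $P\cdot dX$ is $\xi\cdot dx+d(\nabla\bar v\cdot\delta X)$, so $\xi=\nabla\omega$ for some $\omega\in W^{2,q}$. The variation of the function in (3) is
\[
 L\omega+\delta X\cdot\nabla\big(a:D^2\bar v+\min_i\bar Q_i\big)=L\omega .
\]
Thus $L\omega$ is constant. By \eqref{eq:poisson}, $\omega$ is constant, and so $\delta E=0$.

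The linearization of (1) is Fredholm. Adding finitely many scalar components of (2) and (3) gives a system whose linearization is Fredholm and injective, and so has a left inverse. Compose the system with this left inverse and apply the analytic implicit function theorem. The assertion on generators follows from \eqref{eq:chain}.
\end{proof}

\section{Rigidity at the turnpike}\label{sec:4}

We first record a variation of constants formula. Let $\gamma>0$ be such that $\hat L$ has no eigenvalue with $\re\lambda=-\gamma$. Let $\Pi$ be the spectral projection onto the finitely many eigenvalues with $\re\lambda>-\gamma$. Since the semigroup is analytic,
\[
 [e^{\tau\hat L}(1-\Pi)\omega]\le K\tau^{-\vartheta}e^{-(\gamma+\varepsilon)\tau}\|\omega\|,\qquad [e^{-\tau\hat L}\Pi\omega]\le Ke^{(\gamma-\varepsilon)\tau}\|\omega\|
\]
for $\tau>0$, with $\vartheta<1$. Suppose that $\partial_\tau\zeta=L\zeta+R$ for $\tau\ge\tau_1$, and that $\|R(\tau)\|=O(e^{-\gamma\tau})$. Then there is $\xi$ in the range of $\Pi$ such that, modulo $\cN$,
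\begin{equation}\label{eq:voc}
\begin{aligned}
 \zeta(\tau)={}&e^{\tau\hat L}\xi+e^{(\tau-\tau_1)\hat L}(1-\Pi)\zeta(\tau_1)\\
 &+\int_{\tau_1}^\tau e^{(\tau-t)\hat L}(1-\Pi)R(t)dt-\int_\tau^\infty e^{(\tau-t)\hat L}\Pi R(t)dt .
\end{aligned}
\end{equation}
The last three terms are $O(e^{-\gamma\tau})$ in the seminorm $[\,\cdot\,]$. We also note that regularity and \eqref{eq:turnpike} imply
\begin{equation}\label{eq:layer}
 \big|\{x:I(\tau,x)\ne\{\bar u(x)\}\}\big|\le Ke^{-\varepsilon\tau}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Step (i). Fix $\tau_1\in(T_0,T)$. Call a real pair $(h,w)$ as in Proposition~\ref{prop:time} \emph{compatible} if, for all $\tau>\tau_1$,
\begin{equation}\label{eq:tie}
 b_{ij}(x)\cdot\nabla w(\tau,x)+h_{ij}(x)=0\qquad\text{whenever }i,j\in I(\tau,x).
\end{equation}
The compatible pairs form a vector space, which contains $(f,v)$.

Let $V(f',g')=0$, and let $v'$ and $I'$ be associated with $(f',g')$. Apply \eqref{eq:verif} to both costs. Since $\tilde\mu_t$ has full support, $i\in I'(\tau,x)$ wherever $I(\tau,x)=\{i\}$ and $0<\tau<T$. For $\tau>T_0$, affine independence shows that each $i\in I(\tau,x)$ is the unique minimizer at points arbitrarily close to $x$. By continuity,
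\begin{equation}\label{eq:incl}
 I(\tau,x)\subset I'(\tau,x),\qquad T_0<\tau<T .
\end{equation}
Let $w'$ solve \eqref{eq:eval} on $[\tau_1,\infty)$ with $h=f'$ and $w'(\tau_1)=v'(\tau_1)$. By \eqref{eq:incl}, we have $w'=v'$ and \eqref{eq:tie} for $\tau_1<\tau<T$. Now use \eqref{eq:frozen} and Proposition~\ref{prop:time}. For $i,j\in I_0(y)$, the left-hand side of \eqref{eq:tie} at $x=X(\tau,y)$ is analytic in $\tau$. It therefore vanishes for all $\tau>\tau_1$, and $(f',w')$ is compatible.

Step (ii). Let $(h,w)$ be compatible. Solve $L\bar w+h_{\bar u}=k$ and put $\zeta=w-\bar w-k\tau$. Then $[\zeta]$ is bounded, and
\[
 \partial_\tau\zeta=L\zeta+R,\qquad R=(b_u-b_{\bar u})\cdot\nabla w+h_u-h_{\bar u}.
\]
Fix $\tau>\tau_1$ and $x\notin\Gamma$. The closed sets $\{t\ge\tau:i\in I(t,x)\}$ cover the connected set $[\tau,\infty)$, and $I(t,x)=\{\bar u(x)\}$ for large $t$. So $u(\tau,x)$ is joined to $\bar u(x)$ by a chain of at most $|U|$ actions, in which consecutive actions $i,j$ both belong to $I(t,x)$ for some $t\ge\tau$. For such a pair, \eqref{eq:tie} gives
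\[
 b_{ij}\cdot\nabla w(\tau,x)+h_{ij}=b_{ij}\cdot\big(\nabla\zeta(\tau,x)-\nabla\zeta(t,x)\big).
\]
Summing along the chain and using \eqref{eq:layer}, we get $\|R(\tau)\|\le Ke^{-\varepsilon\tau}\sup_{t\ge\tau}[\zeta(t)]$.

Define the \emph{rate} of $(h,w)$ as $\alpha=\sup\{\gamma\ge0:[\zeta(\tau)]=O(e^{-\gamma\tau})\}$. If $\alpha<\infty$, then \eqref{eq:voc} applies with some $\gamma>\alpha$. Since the eigenvalues are simple, it gives
\begin{equation}\label{eq:expansion}
 \Big[\zeta(\tau)-\sum_{\re\lambda=-\alpha}c_\lambda e^{\lambda\tau}\varphi_\lambda\Big]=O(e^{-(\alpha+\varepsilon)\tau}).
\end{equation}
By the definition of $\alpha$, no slower term occurs and the $c_\lambda$ are not all zero. In particular $\alpha>0$. By (B4), the pair $(f,v)$ has a finite rate $\alpha^*$, with coefficients $c^*_\lambda$.

Step (iii). Near a point of a sheet $S$, put $\Psi=b_{ij}\cdot\nabla\bar w+h_{ij}$. We claim that either $\Psi\equiv0$ in a neighborhood of that point, or
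\begin{equation}\label{eq:order}
 \Psi=m\,\bar Q_{ij}^{\,n}
\end{equation}
there, with an integer $n\ge0$ and a continuous $m$ that is not identically zero on $S$.

Let $w^i$ and $w^j$ be the analytic extensions of $\bar w$ from the two sides, and let $\Psi^i$ and $\Psi^j$ be the corresponding extensions of $\Psi$. The difference $\delta=w^i-w^j$ vanishes on $S$ together with its gradient, and $\cL^i\delta=-\Psi^j$. If $\delta\equiv0$, then $\Psi\equiv0$. Otherwise $\delta$ vanishes along $S$ to an exact order $n+2$. By ellipticity $\Psi^j$ vanishes to exact order $n$, while $\Psi^i-\Psi^j=b_{ij}\cdot\nabla\delta$ vanishes to order at least $n+1$. Since $\bar Q_{ij}$ is a $C^1$ defining function of $S$, the claim follows.

Step (iv). We show that if \eqref{eq:order} occurs at some point, then
\begin{equation}\label{eq:prop}
 \alpha=\alpha^*\quad\text{and}\quad c_\lambda=c\,c_\lambda^*\ \text{ for some }c\in\R\text{ and all }\lambda\text{ with }\re\lambda=-\alpha^*.
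\end{equation}
By (B3) and Proposition~\ref{prop:space}(a), each $b_{ij}\cdot\nabla\varphi_\lambda$ is nonzero on a dense open subset of $S$. Choose $y\in S$ at which $m$ and all these functions are nonzero. By \eqref{eq:turnpike}, there are points $x(\tau)\to y$ with $i,j\in I(\tau,x(\tau))$. By \eqref{eq:tie}, $\Psi(x(\tau))=-b_{ij}\cdot\nabla\zeta(\tau,x(\tau))$. This tends to $0$, so $n\ge1$. If $\alpha<\infty$, then \eqref{eq:expansion} gives
\[
 \Psi(x(\tau))=e^{-\alpha\tau}\big(A(\tau)+o(1)\big),\qquad A(\tau)=-\sum_{\re\lambda=-\alpha}c_\lambda\,(b_{ij}\cdot\nabla\varphi_\lambda)(y)\,e^{\mathrm{i}\tau\im\lambda}.
\]
If $\alpha=\infty$, then $\Psi(x(\tau))$ decays faster than every exponential. For the pair $(f,v)$ we get in the same way $\bar Q_{ij}(x(\tau))=e^{-\alpha^*\tau}(A^*(\tau)+o(1))$.

A nonzero trigonometric sum does not tend to zero. So \eqref{eq:order} forces
\[
 \alpha=n\alpha^*,\qquad A=m(y)\,(A^*)^n .
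\]
Among the $\lambda$ with $c^*_\lambda\ne0$, let $\lambda^*$ have the largest imaginary part. The frequency $n\im\lambda^*$ occurs in $(A^*)^n$, and hence in $A$. Thus $n\lambda^*$ is an eigenvalue, and (B2) gives $n=1$. Comparing coefficients, we obtain \eqref{eq:prop} with $c=m(y)$.

Step (v). If \eqref{eq:order} occurs for $(f',w')$, take $c$ from \eqref{eq:prop}. The compatible pair $(f'-cf,w'-cv)$ then has rate larger than $\alpha^*$. By Step (iv), \eqref{eq:order} occurs nowhere for this pair. If \eqref{eq:order} occurs nowhere for $(f',w')$, take $c=0$. In both cases, the function $\Psi$ of $(f'-cf,w'-cv)$ vanishes near every sheet. Proposition~\ref{prop:space}(b) now gives \eqref{eq:concl} with $\phi=\bar w$.

Finally, suppose $c<0$. Fix $\tau\in(T_0,T)$ and a critical point $x$ of $(v'-cv)(\tau)-\phi$. By \eqref{eq:concl}, the number $Q'_i(x,\nabla v')+|c|\,Q_i(x,\nabla v)$ does not depend on $i\in U_f$. By \eqref{eq:incl}, its two terms have a common minimizer. Hence $I(\tau,x)=U_f$, and affine independence gives $|U_f|\le d+1$.
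\end{proof}

\section{Genericity}\label{sec:5}

We now assume (A1) and (A2). The proof of Theorem~\ref{thm:gen} consists of Propositions~\ref{prop:reg}, \ref{prop:spec} and \ref{prop:slow}.

\begin{prop}\label{prop:reg}
The regular costs are open and dense in $\cA_r^U$.
\end{prop}
\begin{proof}
Regularity at all points of a given compact set is an open condition. It suffices to prove its density for balls of a fixed small radius. Write $j\bar Q(x)=(\bar Q(x),\nabla\bar Q(x))\in\R^D$, where $D=(d+1)|U|$. If regularity fails at $x$, then some $k\ge2$ of the values coincide and their gradients are affinely dependent. Such jets form an algebraic set $\mathcal{Z}$ of dimension $D-d-1$.

Fix $\epsilon\in(0,\frac12)$, a point $x_0$ and a small $\ell>0$. Take affine functions of $(x-x_0)/\ell$, cut them off at scale $\ell$, and approximate them in $C^1$ by trigonometric polynomials. This gives a linear family $e_t\in\cA_r^U$, $t\in\R^D$, with
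\[
 \|e_t\|\le K\ell^{d/q}|t|,\qquad\|e_t\|_{C^{1/2}}\le K\ell^{-1/2}|t|,\qquad |t|\le K\big(|e_t(x)|+\ell|\nabla e_t(x)|\big)
\]
for $|x-x_0|\le\ell$. Let $\delta$ denote the difference of quantities for the costs $f+e_t$ and $f+e_{t'}$, where $|t|,|t'|\le\ell$. The function $\delta\bar v$ solves a linear equation with bounded drift. So \eqref{eq:poisson} gives
\[
 \|\delta\bar v\|_{C^{1,1/2}}+|\delta\kappa|\le K\ell^{d/q}|\delta t|,\qquad\|\delta\bar Q\|_{C^{1/2}}\le K\ell^{-1/2}|\delta t| .
\]
Fix $x$ with $|x-x_0|\le\ell$, and put $\eta=|\delta\bar Q(x)|$ and $m=\delta(\min_i\bar Q_i)$. The function $m$ is Lipschitz with a constant $K_f$, and $|m|\le|\delta\bar Q|$. Hence
\[
 |m(x')-m(x)|\le\min\big\{K_f|x'-x|,\ 2\eta+K\ell^{-1/2}|\delta t||x'-x|^{1/2}\big\}.
\]
The pointwise Schauder estimate \cite[Theorem 8.1]{caf-cab} bounds $|D^2\omega(x)|$ by $\|\omega\|_\infty$ and the $C^\epsilon$ norm of $a:D^2\omega$ at the point $x$. Applied to $a:D^2\delta\bar v=\delta\kappa-m$, it gives
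\[
 |D^2\delta\bar v(x)|\le K_f\,\eta^{1-\epsilon}+K\ell^{-1/2}|\delta t| .
\]
Insert these bounds in $e_{\delta t}=\delta\bar Q-b\cdot\nabla\delta\bar v$. For $\ell$ small, independently of $f$, the terms containing $|\delta t|$ can be absorbed, and we get
\[
 |\delta t|\le K_f\,|\delta(j\bar Q)(x)|^{1-\epsilon}.
\]

Moreover, $j\bar Q$ is uniformly $(1-\epsilon)$-H\"older in $x$. Cover the ball by $O(\rho^{-d})$ balls of radius $\rho$. Cover the relevant bounded part of $\mathcal{Z}$ by $O(\rho^{-(1-\epsilon)(D-d-1)})$ balls of radius $\rho^{1-\epsilon}$. Each pair of balls accounts for a set of bad parameters $t$ of diameter $O(\rho^{(1-\epsilon)^2})$. So the bad parameters have measure
\[
 O\big(\rho^{(1-\epsilon)^2D-d-(1-\epsilon)(D-d-1)}\big).
\]
The exponent is positive if $\epsilon$ was chosen small. Letting $\rho\to0$ shows that almost every $t$ is good.
\end{proof}

\subsection*{The spectral conditions}

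Let $f\in\cA_r^U$ satisfy (B1). Choose disjoint small balls, one centered on each sheet, such that only the two actions of that sheet occur in the ball. Let $\mathcal{B}$ be their union, and let $Z$ denote $b_{ij}\cdot\nabla$ on each ball. For complex $\theta\in L^\infty(\mathcal{B})$ with $\|\theta\|_\infty<2$, put $L_\theta=L+\theta Z$.

Fix a circle that avoids the spectrum of $L$. Let $M$ be the restriction of $\hat L$ to the sum of its root spaces inside the circle. Define $M$ in the same way for nearby costs, and $M_\theta$ for $L_\theta$. A bounded change of drift on a set of small measure is small as an operator $W^{2,q}\to L^q$. So if the balls are small, $M_\theta$ is a holomorphic family of matrices \cite[Chapter VII]{kato}. If bounded drifts converge weakly$^*$, then the resolvents converge in norm from $L^q$ to $C^1$, because $W^{2,q}$ embeds compactly in $C^1$. Hence these matrices and root spaces are also weakly$^*$ continuous in the drift.

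The next result allows us to perturb the drift, although only the cost is at our disposal.

\begin{prop}\label{prop:transfer}
Let the balls be small enough, and let ``near'' refer to the topology of $\cA_r^U$.
\begin{enumerate}
\item[(a)] Let $\mathcal{V}$ be an algebraic set of matrices that is invariant under conjugation. If $M\in\mathcal{V}$ for all costs near $f$, then $M_\theta\in\mathcal{V}$ for all $\theta$.
\item[(b)] Let $M$ have size one, with eigenfunction $\varphi$, and let $S$ be a sheet. If $b_{ij}\cdot\nabla\varphi$ vanishes on the continuation of $S$ for all costs near $f$, then $b_{ij}\cdot\nabla\varphi_\theta=0$ on $S\setminus\bar{\mathcal{B}}$ for all $\theta$.
\item[(c)] The field $b_{ij}$ cannot vanish on the continuation of a sheet for all costs near $f$.
\end{enumerate}
\end{prop}
\begin{proof}
Step (i). Let $\Phi_t$, $0\le t\le1$, be a smooth isotopy starting at the identity and compactly supported in $\mathcal{B}$. By \eqref{eq:homeo}, the functions $\bar Q\circ\Phi_t^{-1}$ define a continuous path of regular $C^1$ costs starting at $f$. Cover it by a chain of overlapping small $C^1$ balls of regular costs. For all these costs, the drift differs from $b_{\bar u}$ only on a set of small measure, so $M$ is defined.

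Each ball meets $\cA_r^U$ in a convex open set. Along a segment in this set, Proposition~\ref{prop:param} shows that $M$ is locally conjugate to an analytic family. Here we use that the part of the root space lying in $\cN$ is a fixed space of analytic functions. The same proposition shows that $(b_{ij}\cdot\nabla\varphi)(X^s(y))$ and $b_{ij}(X^s(y))$ are analytic in $s$ for each $y$ in a reference sheet. So each of the three properties, if true on an open subset of one of these convex sets, is true on all of it. It thus passes along the chain. By density and continuity, it holds at the end of the path.

At the end of the path the sheets are the sets $\Phi_1(S)$. The generator is $L_\theta$ with $\theta=1_{\Phi_1(\mathcal{B}^+)}-1_{\mathcal{B}^+}$, where $\mathcal{B}^+$ is the part of each ball in which $i$ is used. As $\Phi$ varies, the sets $\Phi_1(S)$ cover the ball centered on $S$. Since $b_{ij}$ is analytic and not identically zero, (c) follows.

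Step (ii). The functions $1_{\Phi_1(\mathcal{B}^+)}$ are weakly$^*$ dense among all functions from $\mathcal{B}$ to $[0,1]$. To see this, take finitely many disjoint small closed cubes that cover most of $\mathcal{B}$. Select some of them so that their indicator approximates the given function weakly$^*$. Since $d\ge2$, an isotopy can shrink the cubes and then move them along disjoint paths, the selected ones into $\mathcal{B}^+$ and the others out of it. Take $\Phi$ to be its inverse.

Thus (a) and (b) hold for all real $\theta$ with $0\le\theta+1_{\mathcal{B}^+}\le1$. This set has nonempty interior in real $L^\infty(\mathcal{B})$. By holomorphy they hold for all $\theta$.
\end{proof}

We shall also use unique continuation for the transpose $L^*$. Suppose that $\psi\in L^1$ solves $L^*\psi=\lambda\psi$ away from at most one point $y$. Then
\begin{equation}\label{eq:ucp}
 \text{either }\psi=0\text{ a.e., or }\psi\ne0\text{ a.e.}
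\end{equation}
Indeed, $\psi$ is analytic off $\Gamma\cup\{y\}$. If it vanishes on one side of a sheet, then it solves the analytic equation of the other side across the sheet, and so vanishes there too. Since $\T\setminus(\Sigma\cup\{y\})$ is connected, \eqref{eq:ucp} follows.

\begin{prop}\label{prop:spec}
Conditions $(B2)$ and $(B3)$ hold on a residual subset of the costs in $\cA_r^U$ that satisfy $(B1)$.
\end{prop}
\begin{proof}
Restricted to the eigenvalues in a closed disc centered at $0$, the two conditions are open. We prove that they are dense. Start from any nonempty open set of costs, and shrink it so that a fixed larger circle avoids the spectra. By Proposition~\ref{prop:space}(c), every eigenfunction satisfies
\begin{equation}\label{eq:visible}
 Z\varphi\not\equiv0\quad\text{on }\mathcal{B}.
\end{equation}

Step (i): simplicity. The number of distinct eigenvalues of $M$ and the degree of its minimal polynomial are lower semicontinuous. Shrink the open set so that both are constant, and let $f$ belong to it. Upper bounds on these two numbers are algebraic conditions, invariant under conjugation. By Proposition~\ref{prop:transfer}(a), both numbers are constant for $M_\theta$ when $\theta$ is small.

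So an eigenvalue $\lambda$ continues without splitting to a holomorphic $\lambda_\theta$, with Riesz projection $\Pi_\theta$ and constant index $k$. For a suitable $\xi$, the function $\varphi_\theta=(M_\theta-\lambda_\theta)^{k-1}\Pi_\theta\xi$ is a holomorphic eigenfunction. Suppose that $\lambda$ is not simple. Then there is a left eigenfunction $\psi\ne0$ with $\int\psi\varphi_0=0$. Any $\psi$ will do if $k\ge2$, and if $k=1$ the left eigenspace has dimension at least two. Differentiating the eigenvalue equation at $\theta=0$ gives $\int\theta\,\psi Z\varphi_0=0$ for all $\theta$. This contradicts \eqref{eq:ucp} and \eqref{eq:visible}. Hence all eigenvalues of $M$ are simple.

From now on normalize $\int\psi\varphi=1$, and let $\mathcal{R}$ be the reduced resolvent of $\hat L$ at $\lambda$. At $\theta=0$, the usual perturbation formulas read
\begin{equation}\label{eq:pert}
\begin{gathered}
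 d\lambda(\theta)=\int\theta\,\psi Z\varphi,\qquad d\varphi(\theta)=-\mathcal{R}(\theta Z\varphi),\\
 d^2\lambda(\theta_1,\theta_2)=-\int\psi\,\theta_1Z\mathcal{R}(\theta_2Z\varphi)-\int\psi\,\theta_2Z\mathcal{R}(\theta_1Z\varphi).
\end{gathered}
\end{equation}

Step (ii): nonresonance. Locally only finitely many integers $n$ are relevant, since the eigenvalues stay away from $0$. Suppose that $M$ has two eigenvalues in one of these ratios for all costs in an open set. This is an algebraic condition. By Proposition~\ref{prop:transfer}(a), two branches satisfy $\tilde\lambda_\theta=n\lambda_\theta$ for all small $\theta$, with $n\ge2$. Put $\chi=Z\varphi$ and $\tilde\chi=Z\tilde\varphi$. The first variation gives
\begin{equation}\label{eq:first}
 \tilde\psi\tilde\chi=n\,\psi\chi\quad\text{on }\mathcal{B}.
\end{equation}
By \eqref{eq:ucp} and \eqref{eq:visible}, there is a ball $O\subset\mathcal{B}\setminus\Gamma$ on which these products do not vanish.

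On $O$ the coefficients are smooth, and $\mathcal{R}$ is represented by a parametrix of $L-\lambda$ plus a smoothing operator. So $Z\mathcal{R}$ is a classical pseudodifferential operator of order $-1$ on $O$. The first two terms $s_{-1}$ and $s_{-2}$ of its symbol do not depend on $\lambda$, and
\[
 s_{-1}(x,\xi)=-\mathrm{i}\,\frac{b_{ij}(x)\cdot\xi}{a(x)\xi\cdot\xi}.
\]
In \eqref{eq:pert} take $\theta_{1,2}=\rho(x)e^{\pm\mathrm{i}k\xi\cdot x}$, with real $\rho\in C_c^\infty(O)$, and let $k\to\infty$. The terms of order $k^{-1}$ cancel because $s_{-1}$ is odd in $\xi$. We obtain
\[
 k^2d^2\lambda(\theta_1,\theta_2)\to\int\psi\chi\Big(2\mathrm{i}\rho\,\partial_\xi s_{-1}\cdot\nabla\rho-\rho^2\big(s_{-2}(\xi)+s_{-2}(-\xi)\big)\Big)+2\mathrm{i}\int\rho^2\psi\,\partial_\xi s_{-1}\cdot\nabla\chi .
\]
By \eqref{eq:first}, the first integral drops out of the identity $d^2\tilde\lambda=n\,d^2\lambda$. Since $\rho$ is arbitrary,
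\[
 \partial_\xi s_{-1}(x,\xi)\cdot\Big(\frac{\nabla\tilde\chi}{\tilde\chi}-\frac{\nabla\chi}{\chi}\Big)=0,\qquad x\in O,\ \xi\ne0 .
\]
The real vectors $\mathrm{i}\partial_\xi s_{-1}(x,\xi)$ span $\R^d$. Otherwise $s_{-1}(x,\cdot)$ would be constant along some direction, and hence zero because it decays at infinity. Thus $\tilde\chi/\chi$ is constant on $O$, and so is $\tilde\psi/\psi$ by \eqref{eq:first}. This gives $\tilde\lambda=\lambda$, a contradiction.

Step (iii): condition (B3). There are finitely many eigenvalues and sheets to consider, so we treat one pair $(\lambda,S)$ at a time. Suppose that $b_{ij}\cdot\nabla\varphi=0$ on $S$ for all costs in an open set. Fix one of these costs, and apply Proposition~\ref{prop:transfer}(b) with a small circle around $\lambda$.

Let $y\in S\setminus\bar{\mathcal{B}}$, and let $\psi_y\in L^{q/(q-1)}$ represent the functional $\eta\mapsto(b_{ij}\cdot\nabla\mathcal{R}\eta)(y)$. Since $(b_{ij}\cdot\nabla\varphi)(y)=0$,
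\[
 \int\psi_y\,(L-\lambda)\omega=(b_{ij}\cdot\nabla\omega)(y),\qquad\omega\in W^{2,q}.
\]
By \eqref{eq:pert}, we have $\psi_yZ\varphi=0$ on $\mathcal{B}$. Then \eqref{eq:ucp} and \eqref{eq:visible} give $\psi_y=0$, and so $b_{ij}(y)=0$. Since $S$ is analytic and connected, $b_{ij}$ vanishes on $S$. This holds for every cost in the open set, contrary to Proposition~\ref{prop:transfer}(c).

Taking the intersection over a sequence of discs completes the proof.
\end{proof}

\subsection*{The approach to the turnpike}

\begin{prop}\label{prop:slow}
For each $g\in C(\T)$, condition $(B4)$ holds on a residual subset of the costs in $\cA_r^U$ that satisfy $(B1)$.
\end{prop}
\begin{proof}
Step (i). The operator $L$ is a relatively compact perturbation of a self-adjoint operator whose resolvent lies in a Schatten class. By Keldysh's theorem \cite[Chapter V, Theorem 10.1]{goh-kre}, its root vectors are complete in $L^2$. Since $b_{ij}\not\equiv0$, they do not all lie in $\cN$. So $\hat L$ has an eigenvalue.

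Work in an open set of costs on which $U_f$ is constant and some eigenvalue of $\hat L$ satisfies $\re\lambda>-\gamma_0$. There, the costs violating (B4) lie in the union of the relatively closed sets
\[
 \mathcal{C}_N=\{f:[v(\tau)-\bar v]\le Ne^{-\gamma_0\tau}\text{ for all }\tau\ge1\},\qquad N\in\mathbb{N}.
\]
Suppose that $f$ is an interior point of $\mathcal{C}_N$. Write $v^\eta$ for the value function of $(f,g+\eta)$, where $\eta\in\cA_{2r}$. The cost $((f_i+\cL^i\eta)_i,g)$ has value function $v^\eta-\eta$ and ergodic solution $\bar v-\eta$, up to a constant. Hence $[v^\eta(\tau)-\bar v]\le Ne^{-\gamma_0\tau}$ for all small $\eta$.

Step (ii). Choose $\gamma<\gamma_0$ as in \eqref{eq:voc} with $\Pi\ne0$. Let $\zeta$ be the difference of two of these functions $v^\eta$. By \eqref{eq:layer}, for large $\tau$ it solves $\partial_\tau\zeta=L\zeta+R$ with $\|R\|\le Ke^{-\varepsilon\tau}[\zeta]$, uniformly in the two choices. Its decay forces $\xi=0$ in \eqref{eq:voc}. Put $m=\int_{\tau_1}^\infty e^{\gamma(\tau-\tau_1)}[\zeta(\tau)]d\tau$, which is finite. Then \eqref{eq:voc} gives
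\[
 m\le K\|\zeta(\tau_1)\|+Ke^{-\varepsilon\tau_1}m,\qquad\|\Pi\zeta(\tau_1)\|\le Ke^{-\varepsilon\tau_1}m,
\]
with norms taken in $L^q/\cN$. So for a fixed large $\tau_1$,
\begin{equation}\label{eq:cone}
 \|\Pi\zeta(\tau_1)\|\le\tfrac12\|\zeta(\tau_1)\| .
\end{equation}

Step (iii). The function $\eta\mapsto\int v^\eta(\tau_1,x)dx$ is concave and continuous on a separable Banach space. By Mazur's theorem it is G\^ateaux differentiable at some small $\eta_0$. Let $\mathcal{S}$ be the solution operator, from time $0$ to time $\tau_1$, of $\partial_\tau\omega=\cL^{u}\omega$, where $u$ is an optimal feedback for $(f,g+\eta_0)$. For all real $t$ we have
\[
 v^{\eta_0+t\eta}(\tau_1)\le v^{\eta_0}(\tau_1)+t\,\mathcal{S}\eta .
\]
By differentiability, the integral of the difference of the two sides is $o(t)$. So the bounded difference quotients converge to $\mathcal{S}\eta$ in $L^q$, and \eqref{eq:cone} holds with $\mathcal{S}\eta$ in place of $\zeta(\tau_1)$.

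The adjoint equation is a Fokker--Planck equation with bounded drift. It has the backward uniqueness property, by \cite{bar-tar} applied in $H^{-1}$. Hence $\mathcal{S}\cA_{2r}$ is dense in real $L^q$, and $\|\Pi\omega\|\le\frac12\|\omega\|$ for all real $\omega$. This is impossible, because $\Pi$ is a nonzero real projection. So every $\mathcal{C}_N$ is nowhere dense.
\end{proof}

This completes the proofs of Theorems~\ref{thm:gen} and~\ref{thm:main}.

\section*{Conclusion}

For analytic diffusions on the torus satisfying (A1) and (A2), a finite action set does not prevent identification. For a generic analytic cost and a long horizon, all minimizers of the suboptimality gap with analytic running cost agree with the true running cost on the actions used in the long run, up to a real factor, a constant and shaping.

We have not excluded a residual ambiguity in the terminal cost whose effect on the action values decays faster than every exponential. Excluding it would also give $c\ge0$ for any number of actions. Genericity for fixed dynamics in dimension one, controlled diffusion coefficients, and quantitative stability are also left open.

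\end{document}
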